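\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\PFM}{\textsc{Proportionally Fair Matching}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\Pf}{\mathrm{Pf}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Proportionally Fair Matching without Loss in Size:\\ An Efficient Scheme with Additive Fairness Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
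\maketitle

\begin{abstract}
Group fairness constraints have become a standard addition to allocation problems. In proportionally fair matching, the edges of a graph are divided into $\ell$ groups, and one seeks a largest matching in which every group has a share between $\alpha$ and $\beta$. Bandyapadhyay, Fomin, Inamdar and Simonov asked what can be guaranteed when the exponent of $n$ in the running time may not grow with $\ell$. They found a nearly fair matching with a $1/(4\ell)$ fraction of the optimum size. We show that no size has to be given up. For every graph and any number of groups, a randomized algorithm finds in time $2^{\poly(1/\varepsilon)}n^{O(1)}$ a matching that is at least as large as the optimum and in which every share lies between $\alpha-\varepsilon$ and $\beta+\varepsilon$. An exponential dependence on $1/\varepsilon$ is necessary under the randomized Exponential Time Hypothesis, and removing the error is W[1]-hard for the parameter $\ell$. The main step is a randomized fixed-parameter algorithm that approximates, within an additive $\varepsilon n$, the whole non-convex set of color counts of the perfect matchings of a general graph.
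\end{abstract}

\section{Introduction}

Matching algorithms decide which customer sees which product, which student gets which seat, and which worker gets which job. When the people involved fall into demographic groups, a matching that is best in total may serve some groups poorly. It is then natural to bound the share of each group. Chierichetti et al.~\cite{CKLV} formalized this requirement as \emph{proportionally fair matching}. Every edge of a graph belongs to one of $\ell$ groups, also called colors. The goal is a largest matching in which each group supplies at least an $\alpha$ fraction and at most a $\beta$ fraction of the edges.

In many applications, the size of the matching is the quantity that cannot be negotiated. Consider a district that assigns students to seats, where the color of an edge records the student's neighborhood and the type of school. The district may accept that one color makes up $29\%$ of the assignment instead of $30\%$. It cannot leave one percent of the students without a school.

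The problem has a randomized exact algorithm with running time $n^{O(\ell)}$~\cite{CKLV}. Bandyapadhyay, Fomin, Inamdar and Simonov~\cite{BFIS} asked for algorithms whose dependence on $n$ is a fixed polynomial. In time $2^{\ell}n^{O(1)}$, they find a matching of size at least $\OPT/(4\ell)$ that violates the fairness bounds by a factor of at most $1+1/\ell$, and by less when $\OPT$ is large. They asked whether the loss in size can be reduced to a factor of $o(\ell)$.

The last few edges of a solution pose a difficulty of their own. Take an even cycle whose edges alternate between red and blue. It has a fractional perfect matching that is half red and half blue, and a matching that misses only two vertices can have essentially any proportion of red. Yet both perfect matchings are monochromatic. Thus the color counts of perfect matchings are far from forming a convex set, and rounding a fractional solution cannot preserve both size and fairness. This leads to the question that we study.
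\emph{Can we find a nearly fair matching that is as large as the best fair one, with an exponent of $n$ that depends neither on the number of groups nor on the accuracy?}

\subsection{Our results and contributions}

We answer this question affirmatively in general graphs. All our algorithms are randomized.

\begin{itemize}
\item For any number of groups, we find in time $2^{\poly(1/\varepsilon)}n^{O(1)}$ a matching of size at least $\OPT$ in which every group has a share in $[\alpha-\varepsilon,\beta+\varepsilon]$ (Theorem~\ref{thm:fair}).

\item In the terminology of \cite{BFIS}, this gives a $(1,1+\varepsilon)$-approximation: there is no loss in size, and the bounds are violated by a factor of at most $1+\varepsilon$. The running time is $2^{\poly(\ell/\varepsilon)}n^{O(1)}$ when $\alpha=0$ or $\alpha\ge1/\poly(\ell)$. For smaller positive $\alpha$ it is $2^{\poly(1/(\varepsilon\alpha))}n^{O(1)}$ (Corollary~\ref{cor:mult}).

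\item Both results follow from a statement that does not involve $\alpha$ and $\beta$. Let $\nu_c$ be the largest size of a matching of color $c$. In time $2^{\poly(\ell/\varepsilon)}n^{O(1)}$ we compute a list that contains, for \emph{every} matching $M^*$, a matching of exactly the same size whose number of edges of each color $c$ differs by at most $\varepsilon\min\{\nu_c,|M^*|\}$ (Theorem~\ref{thm:list}). In particular, a small group suffers a correspondingly small error.

\item Under the randomized Exponential Time Hypothesis (ETH), the first running time cannot be improved to $2^{o(1/\varepsilon)}n^{O(1)}$. Moreover, the exact problem is W[1]-hard for the parameter $\ell$ (Theorem~\ref{thm:hard}).
\end{itemize}

The polynomials in the exponents have high degree, and we have not tried to optimize them.

The core of the paper is an algorithm for perfect matchings. It maintains a partition of the vertices that is crossed by only a few edges of an unknown target matching $M^*$. Once these edges are fixed, the parts can be matched independently, and many small independent parts behave almost convexly. Two new lemmas turn this into an algorithm.

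The first lemma (Section~\ref{sec:predict}) saves us from guessing the $k$ endpoints of the crossing edges, which would cost $n^k$. It \emph{predicts} the color that most vertices receive in an optimum matching that avoids $k$ unknown vertices. The second lemma (Section~\ref{sec:shatter}) deals with the large parts. We mix several matchings there at the price of a few uncovered vertices, and then try to cover these by augmenting paths. If even the cheapest augmenting path changes many colors, the lemma \emph{shatters} it by a random partition that every perfect matching crosses only a few times in expectation. This refines the large parts, which can happen only a bounded number of times. Section~\ref{sec:perfect} combines the two lemmas, Section~\ref{sec:fair} derives the results on fair matching, and Section~\ref{sec:hard} proves the lower bounds.

\subsection{Related work}

Most algorithms for matchings with color or budget constraints give up edges. This holds for the approximation schemes for a fixed number of budgets \cite{CVZ,GRSZ} and for the randomized rounding of Duppala et al.~\cite{DGLMS} for weighted proportionally fair matching. Yuster~\cite{Yuster} loses one edge with two colors, and Aprile and Di Summa~\cite{AD} lose three edges with three colors. Balasubramanian, Kalyanasundaram and Velauthapillai~\cite{BKV} round fractional bipartite matchings with a logarithmic loss per color. Hogan, Scott and Tsarev~\cite{HST} obtain nearly balanced perfect matchings in complete and complete bipartite graphs, where leftover vertices are easy to pair up.

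When the matching must be perfect, the case of two colors is the \textsc{Exact Matching} problem~\cite{PY82}, which is solvable in randomized polynomial time~\cite{MVV}. The algebraic method behind this extends to $\ell$ objectives, but the exponent of $n$ grows with $\ell$, also in the approximation scheme of Papadimitriou and Yannakakis~\cite{PY00}. Later work has concentrated on derandomization. There are constant-factor approximations of the red count in bipartite graphs \cite{ElM,DEW}, and recent preprints give a polynomial-time algorithm for bipartite graphs~\cite{Du} and a subexponential one for general graphs~\cite{Goel}. Lassota and Ligthart~\cite{LL} show that perfect matching with additional linear constraints is W[1]-hard in the number of constraints. To our knowledge, no $f(\ell,\varepsilon)n^{O(1)}$-time algorithm with our guarantee was known, even for bipartite graphs.

Several of our ingredients have precedents. Mixing two matchings by cutting alternating cycles into segments goes back to Arora, Frieze and Kaplan~\cite{AFK}. D\"urr, El Maalouly and Wulf~\cite{DEW} exploit the absence of small improvements as a form of rigidity. Cuts that every perfect matching crosses only a few times underlie perfect matching width; see~\cite{HRW}. Our prediction lemma combines a dimension count, in the spirit of representative families~\cite{FLPS}, with the double sampling argument of learning theory~\cite{VC}. We also use the familiar perceptron-type proof of the approximate Carath\'eodory theorem; see~\cite{MPVW}.

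\section{Preliminaries}\label{sec:prelims}

Write $[\ell]=\{1,\dots,\ell\}$. Throughout, $G=(V,E)$ is a simple graph on $n$ vertices with an edge coloring $\chi:E\to[\ell]$, and $E_c=\chi^{-1}(c)$. The accuracy satisfies $0<\varepsilon\le1$, and every $n^{O(1)}$ has an absolute constant in the exponent.

\begin{definition}
Let $0\le\alpha\le\beta\le1$. The \emph{share} of color $c$ in a nonempty matching $M$ is $|M\cap E_c|/|M|$. The matching is \emph{$(\alpha,\beta)$-balanced} if every share lies in $[\alpha,\beta]$.
\end{definition}

\PFM{} asks for a largest $(\alpha,\beta)$-balanced matching, whose size we denote by $\OPT$. An instance is \emph{feasible} if a balanced matching exists. Since the shares sum to one, a feasible instance has $\alpha\le1/\ell\le\beta$. Following \cite{BFIS}, a $(\gamma,\Delta)$-approximation returns a matching of size at least $\gamma\cdot\OPT$ with all shares in $[\alpha/\Delta,\beta\Delta]$.

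The \emph{profile} of an edge set $F$ is the vector $p(F)=(|F\cap E_c|)_{c\in[\ell]}$. The \emph{pattern} $\varphi_M$ of a matching $M$ labels each vertex with the color of its edge in $M$, and with $\bot$ if the vertex is uncovered. For two labelings of $V$, $\dist$ denotes the number of vertices on which they differ. The norm $\|\cdot\|$ is Euclidean. As $|M\cap E_c|$ is half the number of vertices labeled $c$, any two matchings satisfy
\begin{equation}\label{eq:lip}
\|p(M)-p(M')\|\le\|p(M)-p(M')\|_1\le\dist(\varphi_M,\varphi_{M'}).
\end{equation}

An edge \emph{crosses} a partition of $V$ if its endpoints lie in different parts. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and let $\deg_M(S)=|M\cap\partial S|$. Functions on edges are extended to edge sets by summation.

We need two classical results. The first describes the output of Edmonds' weighted matching algorithm, after discarding the blossoms with dual value zero.

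\begin{proposition}[\cite{Edmonds}; see also \cite{Galil}]\label{prop:edmonds}
Given integer edge weights $w$, one can compute in polynomial time rationals $y_v\ge0$ for $v\in V$, a laminar family $\cB$ of odd vertex sets of size at least three, and rationals $z_S>0$ for $S\in\cB$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every edge $uv$ has slack $\slack(uv):=y_u+y_v+2\sum_{S\ni u,v}z_S-w(uv)\ge0$.
\item The maximum weight of a matching is $\sum_vy_v+\sum_Sz_S(|S|-1)$.
\item For every $S\in\cB$ and $v\in S$, the graph $G[S]-v$ has a perfect matching of zero-slack edges that has exactly $(|T|-1)/2$ edges inside each $T\in\cB$ with $T\subseteq S$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Isolation Lemma \cite{MVV}]\label{prop:isolation}
Fix a nonempty family of subsets of $E$ and an integer $K\ge2|E|$. If the edges receive independent uniform weights from $[K]$, then with probability at least $1/2$ the family has a unique member of maximum weight.
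\end{proposition}

\section{Predicting a Matching that Avoids Unknown Vertices}\label{sec:predict}

In this section, $J$ is a graph on $V$ whose edges are colored from $[\ell]$. We are given positive integers $k$ and $s$, a vector $\lambda\in\{-s,\dots,s\}^\ell$, and an accuracy $0<\gamma\le1$. There is a set $H$ of at most $k$ vertices, unknown to us, such that $J-H$ has a perfect matching. A perfect matching $N$ of $J-H$ is \emph{$\lambda$-optimal} if it maximizes $\langle\lambda,p(N)\rangle$. We want to guess the pattern of such a matching on all but $\gamma n$ vertices.

There are about $n^k$ choices for $H$. The next lemma shows that on a small set of test vertices they produce very few patterns, and that we can list these without going through the sets $H$.

\begin{lemma}\label{lem:traces}
Let $\omega$ be positive integer edge weights bounded by $\Omega$, and let $Z\subseteq V$. Put $t=|Z|(\ell+1)$ and $D=(t^2+1)^k$. In time polynomial in $n$, $\Omega$, $D$ and $\ell^{|Z|}$, one can compute a set $\cT(Z)\subseteq[\ell]^Z$ of size at most $D$ with the following property. Let $H\subseteq V\setminus Z$ have size at most $k$. If $J-H$ has a unique matching $N$ of maximum weight, and $N$ is perfect in $J-H$, then the restriction of $\varphi_N$ to $Z$ belongs to $\cT(Z)$.
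\end{lemma}

\begin{proof}
Let $R=2^{n+2}\,n!\,D$. Order the vertices. Let $A$ be the skew-symmetric matrix with $A_{uv}=-A_{vu}=R^{\omega(uv)}$ for each edge $uv$ with $u<v$, and with zeros elsewhere. For $\sigma\in[\ell]^Z$, obtain $J_\sigma$ from $J$ by deleting every edge $e$ that has an endpoint $v\in Z$ with $\chi(e)\ne\sigma(v)$. Let $A_\sigma$ be $A$ with the entries of the deleted edges set to zero, and let $X_\sigma=I+A_\sigma$. Writing $X[S]$ for a principal submatrix, define
\begin{equation}\label{eq:pf}
F(\sigma,H):=\det X_\sigma[V\setminus H]=\sum_{S\subseteq V\setminus H}\det A_\sigma[S]=\sum_{S\subseteq V\setminus H}\Pf(A_\sigma[S])^2 .
\end{equation}
The Pfaffian $\Pf(A_\sigma[S])$ is a sum of terms $\pm R^{\omega(M)}$, one for each perfect matching $M$ of $J_\sigma[S]$. The empty set contributes $1$, so $X_\sigma$ is invertible. For the same reason $B=(I+A)^{-1}$ exists.

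\smallskip\noindent\emph{The function $F$ has low rank.}
For $v\in Z$ and $c\in[\ell]$, let $e_v$ be the unit vector of $v$, and let $b_{v,c}=\sum_xA_{xv}e_x$, where $x$ ranges over the vertices outside $Z$ joined to $v$ by an edge of color $c$. Let $Y$ be the $n\times t$ matrix with all these vectors as columns. The difference $A-A_\sigma$ equals
\[
\sum_{v\in Z}\ \sum_{c\ne\sigma(v)}\bigl(b_{v,c}e_v^{\top}-e_vb_{v,c}^{\top}\bigr)
\]
plus a matrix supported on $Z\times Z$. Hence $\Delta:=A-A_\sigma=YC_\sigma Y^\top$ for a $t\times t$ matrix $C_\sigma$. The identities $X_\sigma^{-1}=B+B\Delta X_\sigma^{-1}$ and $X_\sigma^{-1}=B+X_\sigma^{-1}\Delta B$ give
\[
X_\sigma^{-1}=B+BY\,Q_\sigma\,Y^\top B,\qquad\text{where }Q_\sigma=C_\sigma+C_\sigma Y^\top X_\sigma^{-1}YC_\sigma .
\]
So every entry of $X_\sigma^{-1}$ is an affine function of the $t^2$ entries of $Q_\sigma$, with coefficients that do not depend on $\sigma$. By Jacobi's identity for complementary minors,
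\[
F(\sigma,H)=\det X_\sigma\cdot\det\bigl(X_\sigma^{-1}[H]\bigr).
\]
If $|H|\le k$, the last factor is a polynomial of degree at most $k$ in the entries of $Q_\sigma$, again with coefficients independent of $\sigma$. There are at most $D$ monomials of degree at most $k$ in these entries. Let $g(\sigma)\in\mathbb Q^D$ list their values, multiplied by $\det X_\sigma$ and padded with zeros. Then for every $H$ with $|H|\le k$ there is a vector $a_H$ such that
\begin{equation}\label{eq:rank}
F(\sigma,H)=\langle a_H,g(\sigma)\rangle\qquad\text{for all }\sigma\in[\ell]^Z.
\end{equation}

\smallskip\noindent\emph{The list.}
Put $\sigma$ into $\cT(Z)$ if there is an $a\in\mathbb R^D$ with
\[
\langle a,g(\sigma)\rangle=1\qquad\text{and}\qquad|\langle a,g(\sigma')\rangle|\le\frac1{2D}\quad\text{for all }\sigma'\ne\sigma .
\]
This is a linear program. Its coefficients have bit length polynomial in $n$, $\Omega$ and $D$, so the time bound holds. Suppose that $\cT(Z)$ had $D+1$ members $\sigma_i$, with witnesses $a_i$. The matrix $(\langle a_i,g(\sigma_j)\rangle)_{i,j}$ would be strictly diagonally dominant, and hence of rank $D+1$. Its rank is at most $D$, so $|\cT(Z)|\le D$.

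Finally, let $H$ and $N$ be as in the statement, and let $\sigma$ be the restriction of $\varphi_N$ to $Z$. The graph $J_\sigma$ contains $N$. Every other matching of $J-H$ has weight at most $\omega(N)-1$. The term $S=V\setminus H$ of \eqref{eq:pf} therefore gives
\[
F(\sigma,H)\ge\bigl(R^{\omega(N)}-n!\,R^{\omega(N)-1}\bigr)^2\ge R^{2\omega(N)}/4 .
\]
For $\sigma'\ne\sigma$, the graph $J_{\sigma'}$ does not contain $N$, so
\[
0\le F(\sigma',H)\le2^n\bigl(n!\,R^{\omega(N)-1}\bigr)^2\le F(\sigma,H)/(2D).
\]
By \eqref{eq:rank}, the vector $a_H/F(\sigma,H)$ witnesses that $\sigma\in\cT(Z)$.
\end{proof}

We apply the lemma to sets of size $2d$, so that $\log D=O(k\log(2d\ell))$. Choose $d=\poly(k,\ell,1/\gamma)$ with $D\cdot2^{-\gamma d/2}\le\gamma/16$, and let $n_0=32dk/\gamma$. We assume that $n\ge n_0$.

\medskip\noindent\textbf{Predict$(J,\lambda)$.}
Draw $\xi(e)\in[n^2]$ uniformly and independently for all edges, and set
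\[
\omega(e)=2(s+1)n^4+n^3\lambda_{\chi(e)}+\xi(e).
\]
Permute $V$ uniformly at random and cut it into blocks $Z_0,Z_1,\dots,Z_q$ of size $d$, with fewer than $d$ vertices left over. Choose the labels $\psi(v)\in[\ell]$ for $v\in Z_0$ uniformly at random. For each $i\in[q]$, take a member of $\cT(Z_0\cup Z_i)$ that agrees with $\psi$ on $Z_0$, and use it to define $\psi$ on $Z_i$. If there is no such member, label $Z_i$ arbitrarily. Label the leftover vertices arbitrarily, and return $\psi:V\to[\ell]$.

\begin{lemma}\label{lem:predict}
\emph{\textbf{Predict}} runs in time $2^{\poly(k,\ell,1/\gamma)}(sn)^{O(1)}$. Fix a set $H$ of at most $k$ vertices such that $J-H$ has a perfect matching. With probability at least $\ell^{-d}/4$, there is a $\lambda$-optimal perfect matching $N$ of $J-H$ with $\dist(\psi,\varphi_N)\le\gamma n$.
\end{lemma}

\begin{proof}
The running time follows from Lemma~\ref{lem:traces}. The weights $\omega$ compare matchings first by size, then by $\langle\lambda,p(\cdot)\rangle$, and then by $\xi$. By Proposition~\ref{prop:isolation}, with probability at least $1/2$ the graph $J-H$ has a unique matching $N$ of maximum weight, which is perfect and $\lambda$-optimal. Fix such weights.

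Call $i\in[q]$ \emph{bad} if $Z_0\cup Z_i$ meets $H$, or if some $\sigma\in\cT(Z_0\cup Z_i)$ agrees with $\varphi_N$ on $Z_0$ and differs from it on at least $\gamma d/2$ vertices of $Z_i$. The first event has probability at most $2dk/n\le\gamma/16$. For the second, condition on the set $Z=Z_0\cup Z_i$. This determines $\cT(Z)$, while $Z_i$ remains a uniformly random half of $Z$. If $\sigma$ differs from $\varphi_N$ on $j$ vertices of $Z$, then all of them fall into $Z_i$ with probability at most $2^{-j}$. So the second event has probability at most $D\cdot2^{-\gamma d/2}\le\gamma/16$.

By Markov's inequality, with probability at least $1/2$ there are at most $\gamma q/4$ bad indices. In that case $Z_0$ avoids $H$, and with probability $\ell^{-d}$ the random labels on $Z_0$ agree with $\varphi_N$. Suppose that all this happens. If $i$ is not bad, then by Lemma~\ref{lem:traces} some member of $\cT(Z_0\cup Z_i)$ agrees with $\psi$ on $Z_0$. Any such member makes fewer than $\gamma d/2$ errors on $Z_i$. The total number of errors is thus at most $\gamma n/2+\gamma n/4+2d\le\gamma n$.
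\end{proof}

\section{Shattering a Cheapest Augmenting Path}\label{sec:shatter}

Let $f:E\to\{0,\dots,W\}$ be a cost function, and let $N$ be a matching of $G$ with $f(N)=0$. Let $P$ be an $N$-augmenting path of minimum cost $L=f(P)$. A vertex is \emph{marked} if it is an endpoint of an edge of $P$ with positive cost. The following lemma spreads the marked vertices over many classes. Its bound on the number of crossing edges does not depend on $n$.

\begin{lemma}\label{lem:shatter}
Let $\kappa$ be an integer with $1\le\kappa\le Wn$, and put $\rho=Wn/\kappa$. In polynomial time one can sample a partition $\cQ$ of $V$ such that
\begin{enumerate}[label=(\alph*)]
\item for every perfect matching $M$ of $G$, the expected number of edges of $M$ crossing $\cQ$ is at most $7\kappa^2$;
\item every class of $\cQ$ contains at most $36\rho$ marked vertices.
\end{enumerate}
\end{lemma}

In a bipartite graph it would suffice to slice the vertices according to their dual potentials. In a general graph we must also cut around blossoms. There can be too many blossoms for this, so we keep small ones intact and choose at random which ones to keep.

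\medskip\noindent\textbf{The dual solution.}
Let $w(e)=L-f(e)$. Exchanging $N$ along an alternating path or cycle never increases its weight. Indeed, only an augmenting path increases the number of edges, and such a path costs at least $L$. Thus $N$ has maximum weight, and so does $N'=N\triangle P$.

Apply Proposition~\ref{prop:edmonds} to $w$. For a matching $M$ and $S\in\cB$, let $o_M(S)\ge1$ be the number of vertices of $S$ that $M$ does not match inside $S$. Summing the definition of slack over $M$ and using (ii), we get
\[
w(N)-w(M)=\slack(M)+\sum_{v\text{ uncovered by }M}y_v+\sum_{S\in\cB}z_S\bigl(o_M(S)-1\bigr).
\]
We draw four consequences.

\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} All edges of $N\cup N'$ have slack zero, and $o_N(S)=o_{N'}(S)=1$ for all $S\in\cB$. Hence $\partial S$ contains at most one edge of $N$ and at most one edge of $N'$. It follows that $P$ meets $S$ in a subpath, if at all. For if $P$ crosses $\partial S$ twice, then $N$ covers all of $S$, so the ends of $P$ lie outside $S$.

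\item\label{D2} A perfect matching $M$ has $w(N)-w(M)\le f(M)\le Wn/2$. Therefore
\[
\slack(M)+\sum_{S\in\cB}z_S\bigl(\deg_M(S)-1\bigr)\le Wn/2 .
\]

\item\label{D3} Every $S\in\cB$ contains an edge of $N$, which has weight $L$ and slack zero. Therefore $\sum_{T\supseteq S}z_T\le L/2\le Wn/4$.

\item\label{D4} If $u,v\in S\in\cB$, then $|y_u-y_v|\le W|S|/2$. To see this, let $M_v$ be the matching given by (iii). Summing the zero slacks of its edges shows that $w(M_v)+y_v$ is the same for all $v\in S$. Hence so is $y_v-f(M_v)$, and $0\le f(M_v)\le W|S|/2$.
\end{enumerate}

\medskip\noindent\textbf{Atoms and heights.}
For $S\in\cB$, let $a(S)=\sum_{T\supseteq S}z_T/|T|$. Choose $\tau$ uniformly from $[\kappa W,2\kappa W]$, and let
\[
\cU=\{S\in\cB:a(S)\le\tau\}.
\]
This family is closed under taking supersets in $\cB$. The \emph{atoms} are the maximal members of $\cB\setminus\cU$, together with the remaining vertices as singletons. They partition $V$, and no member of $\cU$ splits an atom. A set $S\in\cB$ is an atom exactly when $a(S)-z_S/|S|\le\tau<a(S)$. Thus
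\begin{equation}\label{eq:atoms}
\Pr[S\text{ is an atom}]\le\frac{z_S}{\kappa W|S|},
\qquad
\sum_{S\in\cU}z_S=\sum_{v\in V}\ \sum_{S\in\cU,\,S\ni v}\frac{z_S}{|S|}\le n\tau\le2\kappa Wn .
\end{equation}
By \ref{D3}, an atom $A\in\cB$ has $\kappa W<a(A)\le Wn/(4|A|)$. So
\begin{equation}\label{eq:small}
W|A|\le\rho/4\qquad\text{for every atom $A$ that is not a singleton.}
\end{equation}

Define
\[
g(v)=L/2-y_v-\sum_{S\in\cB,\,S\ni v}z_S,\qquad\eta(v)=g(v)+\sum_{S\in\cB\setminus\cU,\,S\ni v}z_S .
\]
We call $\eta(v)$ the \emph{height} of $v$. By the definition of slack, every edge $e=uv$ satisfies
\begin{equation}\label{eq:cutform}
f(e)-\slack(e)=g(u)+g(v)+\sum_{S\in\cB:\,e\in\partial S}z_S .
\end{equation}
Let $\eta(A)$ be the height of an arbitrary fixed vertex of the atom $A$. Within an atom, heights differ only through the values $y_v$. By \ref{D4} and \eqref{eq:small},
\begin{equation}\label{eq:osc}
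|\eta(v)-\eta(A)|\le\min\{W|A|/2,\ \rho/8\}\qquad\text{for all }v\in A .
\end{equation}

\medskip\noindent\textbf{The partition.}
Choose $\theta$ uniformly from $[0,\rho)$, independently of $\tau$. \emph{Select} a set $S\in\cU$ if the interval
\[
I_S=\Bigl[\,\sum_{T\supsetneq S}z_T,\ \sum_{T\supseteq S}z_T\Bigr)
\]
contains a point of $\theta+\rho\mathbb Z$. Two atoms belong to the same class of $\cQ$ if they lie in the same selected sets and have the same value of $\lfloor(|\eta(A)|-\theta)/\rho\rfloor$. The outcome depends on $\tau$ and $\theta$ only through comparisons with polynomially many rationals, so it can be sampled in polynomial time.

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
(a) Fix $\tau$. An edge inside an atom never crosses $\cQ$. Let $e=uv$ join two atoms $A$ and $A'$, and put $t(e)=\sum_{S\in\cU:\,e\in\partial S}z_S$. Over the choice of $\theta$, the edge crosses $\cQ$ with probability at most
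\[
\frac{t(e)+\bigl||\eta(A)|-|\eta(A')|\bigr|}{\rho}\le\frac{t(e)+|\eta(A)+\eta(A')|}{\rho}.
\]
For this edge, \eqref{eq:cutform} reads $f(e)-\slack(e)=\eta(u)+\eta(v)+t(e)$. With \eqref{eq:osc} we obtain
\[
|\eta(A)+\eta(A')|\le f(e)+\slack(e)+t(e)+W(|A|+|A'|)/2 .
\]
Hence $\rho$ times the expected number of crossing edges of $M$ is at most
\[
f(M)+\slack(M)+2\sum_{S\in\cU}z_S\deg_M(S)+\frac W2\sum_{A\text{ atom}}|A|\deg_M(A).
\]
By \ref{D2}, the first two terms sum to at most $Wn$. By \ref{D2} and \eqref{eq:atoms}, the third is at most $4\kappa Wn+Wn$, and the expectation of the fourth over $\tau$ is at most
\[
\frac{Wn}2+\frac W2\sum_{S\in\cB}\frac{z_S}{\kappa W|S|}\,|S|\bigl(\deg_M(S)-1\bigr)\le Wn .
\]
The total is at most $7\kappa Wn=7\kappa^2\rho$.

\smallskip
(b) Orient $P$. Give its edges in $N$ the sign $-1$ and its other edges the sign $+1$. By \ref{D1}, $P$ visits each atom at most once, and if it both enters and leaves an atom, the two edges have opposite signs. Also, no atom contains both ends of $P$. Define the \emph{direction} of a visited atom as the sign of the entering edge, or as minus the sign of the leaving edge. The \emph{type} of a visited atom $A$ records its direction and whether $\eta(A)\ge0$. There are four types.

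Let $A$ and $A'$ be distinct visited atoms with the same type and in the same class of $\cQ$, with $A$ visited first. Let $u$ be the last vertex of $P$ in $A$, let $v$ be the first vertex of $P$ in $A'$, and let $P_{uv}$ be the subpath between them. If the common direction is $\sigma$, then the first edge of $P_{uv}$ has sign $-\sigma$ and its last edge has sign $\sigma$.

Add up \eqref{eq:cutform} over the edges of $P_{uv}$, with their signs. The left side is $f(P_{uv})$, because the slacks vanish and $f$ is zero on $N$. On the right side, the values $g$ of the inner vertices cancel. If $S\in\cB$ contains both or neither of $u$ and $v$, then by \ref{D1} the set $P_{uv}\cap\partial S$ is empty or consists of two edges of opposite signs, so $z_S$ cancels. A set of $\cB\setminus\cU$ that contains $u$ lies inside $A$, so only the first edge of $P_{uv}$ crosses it. The same holds for $v$ and the last edge. Therefore
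\[
f(P_{uv})=\sigma\bigl(\eta(v)-\eta(u)\bigr)+\sum_{S\in\cU:\,|S\cap\{u,v\}|=1}\pm z_S .
\]
Since $A$ and $A'$ share their class and type, $|\eta(A)-\eta(A')|<\rho$. By \eqref{eq:osc}, $|\eta(v)-\eta(u)|\le5\rho/4$. The sets of $\cU$ that contain $u$ but not $v$ form a chain, and their intervals $I_S$ are consecutive. None of them is selected, so their values $z_S$ sum to less than $\rho$. The same holds with $u$ and $v$ exchanged. Thus $f(P_{uv})\le13\rho/4$.

By \eqref{eq:small}, the part of $P$ inside one atom costs at most $\rho/8$. So the vertices of $P$ in atoms of a given class and type all lie on one subpath of cost at most $7\rho/2$. As costs are integers and $\rho\ge1$, this subpath contains at most $7\rho+2\le9\rho$ marked vertices. Summing over the four types proves (b).
\end{proof}

\section{An Additive Approximation Scheme for Perfect Matchings}\label{sec:perfect}

In this section, $G$ has a perfect matching. We design an algorithm that outputs a random perfect matching and comes close to the profile of any fixed perfect matching with probability bounded below independently of $n$. We first record how to average matchings when a few vertices may stay uncovered, following the idea of \cite{AFK}.

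\begin{lemma}\label{lem:merge}
Given perfect matchings $M_1,\dots,M_s$ and a positive integer $b\le n$, one can compute in time $2^b(sn)^{O(1)}$ a matching $N\subseteq\bigcup_iM_i$ that leaves at most $6bs$ vertices uncovered and satisfies
\[
\Bigl\|p(N)-\frac1s\sum_{i=1}^sp(M_i)\Bigr\|\le s\Bigl(\frac n{\sqrt b}+2b\Bigr).
\]
\end{lemma}

\begin{proof}
We first merge two matchings $A$ and $B$ with weights $1-x$ and $x$. List the edges of $A\triangle B$ component by component, following each path or cycle in order. Cut the list into at most $b$ segments of at most $2n/b$ edges each. A vertex is \emph{split} if it has edges in two different segments. Each boundary between segments splits at most one vertex. A cycle that contains a boundary has at most one further split vertex, where its first and last edges meet. So at most $2b$ vertices are split.

Form a set $F$ by taking $A\cap B$ and, independently for each segment, its $B$-edges with probability $x$ and its $A$-edges otherwise. The mean of $p(F)$ is $(1-x)p(A)+xp(B)$. The expected squared distance from the mean is at most a quarter of the sum of the squared segment lengths, which is at most $n^2/b$. By trying all outcomes, we find one at distance at most $n/\sqrt b$.

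Only a split vertex can have two edges in $F$. Deleting at most $2b$ edges turns $F$ into a matching. A vertex that is not split and is covered by both $A$ and $B$ is covered by $F$. So at most $6b$ vertices covered by both $A$ and $B$ end up uncovered.

Now start from $M_1$, and for $i=2,\dots,s$ merge the current matching with $M_i$, using $x=1/i$. Each merge adds at most $n/\sqrt b+2b$ to the distance from the running average.
\end{proof}

We may assume that $1/\varepsilon$ is an integer. We aim for an error of $14\varepsilon n$ and rescale $\varepsilon$ at the end. Set
\begin{gather*}
s=3/\varepsilon^2,\qquad\delta=\varepsilon^2,\qquad\gamma=\varepsilon/s^2,\qquad b=(s/\varepsilon)^2,\qquad h=6bs,\\
\Lambda=h/\varepsilon,\qquad\kappa=144\Lambda^2/\delta,\qquad r=2\Lambda^2/\delta,\qquad k=28\kappa^2r .
\end{gather*}
Let $d$ and $n_0$ be as in Section~\ref{sec:predict} for these $k$ and $\gamma$. All these numbers and their inverses are bounded by $\poly(\ell/\varepsilon)$. A part of a partition is \emph{small} if it has at most $\delta n$ vertices, and \emph{large} otherwise.

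\medskip\noindent\textbf{Round.} The input is a partition $\cP$ of $V$. Let $J$ be the graph $G$ without the edges that cross $\cP$.
\begin{enumerate}
\item For $i=1,\dots,s$, choose $\lambda_i\in\{-s,\dots,s\}^\ell$ uniformly at random, and let $\psi_i$ be the output of \textbf{Predict}$(J,\lambda_i)$.

\item For each small part $U$, choose $\pi(U)\in[s]$ uniformly and independently. Let $\psi_i'$ equal $\psi_i$ on the large parts and $\psi_{\pi(U)}$ on each small part $U$.

\item For each $i$, compute a perfect matching $\widehat M_i$ of $G$ that minimizes $\dist(\varphi_{\widehat M_i},\psi'_i)$.

\item Apply Lemma~\ref{lem:merge} to $\widehat M_1,\dots,\widehat M_s$. Call the result $N_0$, and set $N=N_0$.

\item While $N$ is not perfect, do the following. Let $f(uv)=f_u(uv)+f_v(uv)$, where
\[
f_v(e)=\begin{cases}
1&\text{if $v$ is in a large part and }\chi(e)\ne\varphi_N(v),\\
\Lambda&\text{if $v$ is in a small part and }\chi(e)\notin\{\varphi_N(v),\varphi_{\widehat M_1}(v)\},\\
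0&\text{otherwise.}
\end{cases}
\]
Compute a cheapest $N$-augmenting path $P$. Let $X$ be the set of vertices in large parts on which $\varphi_N$ and $\varphi_{N\triangle P}$ differ. If $|X|\le n/\Lambda$, replace $N$ by $N\triangle P$. Otherwise, sample $\cQ$ by Lemma~\ref{lem:shatter} with $W=2\Lambda$, replace $\cP$ by the common refinement of $\cP$ and $\cQ$, and end the round without output.

\item Output the perfect matching $N$.
\end{enumerate}

\medskip\noindent\textbf{The Algorithm.}
If $n<\max\{\kappa,n_0\}$, list all perfect matchings and output a uniformly random one. Otherwise start with $\cP=\{V\}$, and run rounds until one of them produces an output.

\subsection{The Analysis}

If $n<\max\{\kappa,n_0\}$, there are only $2^{\poly(\ell/\varepsilon)}$ perfect matchings, and there is nothing to prove. So assume that $n\ge\max\{\kappa,n_0\}$. In particular, $b\le h\le\varepsilon n$.

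Step 3 is a minimum-cost perfect matching computation, in which an edge pays one unit for each endpoint whose label differs from the color of the edge. In Step 5 we have $f(N)=0$. Hence a cheapest augmenting path can be read off from the symmetric difference of $N$ and a minimum-cost matching with $|N|+1$ edges. So a round takes time $2^{\poly(\ell/\varepsilon)}n^{O(1)}$.

\begin{lemma}\label{lem:rounds}
The algorithm produces an output within $r$ rounds.
\end{lemma}

\begin{proof}
Let $\Phi\le n^2$ be the number of ordered pairs of vertices that lie in a common part of $\cP$. Consider a round without output, so that $|X|>n/\Lambda$. There are at most $1/\delta$ large parts. By the Cauchy--Schwarz inequality, at least $\delta|X|^2$ pairs of $X\times X$ lie in a common part of $\cP$.

Every vertex of $X$ is marked. By Lemma~\ref{lem:shatter}(b), a class of $\cQ$ contains at most $72\Lambda n/\kappa=\delta n/(2\Lambda)<\delta|X|/2$ of them. So fewer than $\delta|X|^2/2$ pairs of $X\times X$ stay together. Thus $\Phi$ drops by more than $\delta|X|^2/2>n^2/r$, which can happen at most $r-1$ times.
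\end{proof}

From now on, fix a perfect matching $M^*$. Call a round \emph{good} if
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $\bigl\|\frac1s\sum_ip(\widehat M_i)-p(M^*)\bigr\|\le4\varepsilon n$, and
\item\label{G2} for each $i$, the patterns of $\widehat M_i$ and $\widehat M_1$ differ on at most $2s\gamma n$ vertices in small parts.
\end{enumerate}

\begin{lemma}\label{lem:good}
If at most $k/2$ edges of $M^*$ cross the input partition $\cP$, then the round is good with probability at least $2^{-\poly(\ell/\varepsilon)}$.
\end{lemma}

\begin{proof}
Let $F$ be the set of these edges and $H$ the set of their endpoints. Then $|H|\le k$, and $M^*\setminus F$ is a perfect matching of $J-H$.

We describe a favorable outcome of Step 1 inductively, starting from $u_0=0\in\mathbb R^\ell$. For each $i$ we require two events. First, $\lambda_i$ equals $u_{i-1}$ rounded down in every coordinate. Second, there is a $\lambda_i$-optimal perfect matching $N_i$ of $J-H$ with $\dist(\psi_i,\varphi_{N_i})\le\gamma n$. Fix such an $N_i$, and set
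\[
M_i=N_i\cup F,\qquad x_i=\frac{p(M^*)-p(M_i)}n,\qquad u_i=u_{i-1}+x_i .
\]
We have $\|x_i\|_1\le1$, so the required vector $\lambda_i$ always lies in $\{-s,\dots,s\}^\ell$. By Lemma~\ref{lem:predict}, all these events occur with probability at least $\bigl((2s+1)^{-\ell}\ell^{-d}/4\bigr)^s$. Assume that they do.

\begin{claim}
$\bigl\|\frac1s\sum_ip(M_i)-p(M^*)\bigr\|\le\varepsilon n$.
\end{claim}

Indeed, the optimality of $N_i$ gives $\langle\lambda_i,x_i\rangle\le0$. Hence $\langle u_{i-1},x_i\rangle\le\|u_{i-1}-\lambda_i\|_\infty\|x_i\|_1\le1$, and $\|u_i\|^2\le\|u_{i-1}\|^2+3$. So $\|u_s\|/s\le\sqrt{3/s}=\varepsilon$, which is the claim.

Let $N_j[U]$ denote the edges of $N_j$ inside a part $U$. They form a perfect matching of $U\setminus H$. Let $M'_i$ consist of $F$, the sets $N_i[U]$ for the large parts $U$, and the sets $N_{\pi(U)}[U]$ for the small parts $U$. Then $M_i'$ is a perfect matching of $G$, and
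\[
\frac1s\sum_ip(M_i')-\frac1s\sum_ip(M_i)=\sum_{U\text{ small}}\Bigl(p(N_{\pi(U)}[U])-\frac1s\sum_jp(N_j[U])\Bigr).
\]
The terms on the right are independent and have mean zero. So the expected squared norm of their sum is at most $\sum_{U\text{ small}}|U|^2/4\le\delta n^2/4$. With probability at least $3/4$, the norm is at most $\sqrt\delta\,n=\varepsilon n$. Assume this as well.

All but $s\gamma n$ vertices $v$ satisfy $\psi_j(v)=\varphi_{N_j}(v)$ for every $j$. Such a vertex is not in $H$, and it satisfies $\psi_i'(v)=\varphi_{M'_i}(v)$. Hence $\dist(\varphi_{M'_i},\psi_i')\le s\gamma n$. Since $M_i'$ is a candidate in Step 3,
\[
\dist(\varphi_{\widehat M_i},\psi_i')\le s\gamma n .
\]
By \eqref{eq:lip}, $\|p(\widehat M_i)-p(M_i')\|\le2s\gamma n\le2\varepsilon n$. Adding the three errors gives \ref{G1}. The labelings $\psi_i'$ coincide on the small parts, which gives \ref{G2}.
\end{proof}

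\begin{lemma}\label{lem:output}
If a good round outputs a perfect matching $M$, then $\|p(M)-p(M^*)\|\le14\varepsilon n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:merge}, $p(N_0)$ is within $\varepsilon n+h\le2\varepsilon n$ of the average of the $p(\widehat M_i)$. By \ref{G1}, $\|p(N_0)-p(M^*)\|\le6\varepsilon n$. By \eqref{eq:lip}, it remains to show that $\dist(\varphi_{N_0},\varphi_M)\le8\varepsilon n$.

Step 5 performs at most $h$ augmentations. Each changes at most $n/\Lambda$ labels in large parts, for a total of at most $hn/\Lambda=\varepsilon n$.

Let $\Gamma(N)$ count the vertices in small parts on which $\varphi_N$ differs from $\varphi_{\widehat M_1}$. The matching $N_0$ lies in $\bigcup_i\widehat M_i$ and misses at most $h$ vertices. So \ref{G2} gives $\Gamma(N_0)\le h+2s^2\gamma n\le3\varepsilon n$. In every iteration of Step 5 we have $f(\widehat M_1)\le n$, and $N\triangle\widehat M_1$ contains an augmenting path. Hence $f(P)\le n$. A vertex that newly contributes to $\Gamma$ after the augmentation contributes $\Lambda$ to $f(P)$. So each augmentation increases $\Gamma$ by at most $n/\Lambda$, and $\Gamma(M)\le4\varepsilon n$. Thus $\varphi_{N_0}$ and $\varphi_M$ differ on at most $7\varepsilon n$ vertices in small parts.
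\end{proof}

We now combine the lemmas. By Lemma~\ref{lem:shatter}(a) and Markov's inequality, each refinement adds at most $14\kappa^2$ crossing edges of $M^*$ with probability at least $1/2$, whatever happened before. As long as all refinements have this property, Lemma~\ref{lem:rounds} shows that $M^*$ has at most $14\kappa^2r=k/2$ crossing edges, so Lemma~\ref{lem:good} applies. Hence all rounds are good with probability at least $\bigl(2^{-\poly(\ell/\varepsilon)}/2\bigr)^r=2^{-\poly(\ell/\varepsilon)}$. Applying Lemma~\ref{lem:output} to the last round and rescaling $\varepsilon$, we obtain the following theorem.

\begin{theorem}\label{thm:perfect}
There is a randomized $2^{\poly(\ell/\varepsilon)}n^{O(1)}$-time algorithm that takes an $\ell$-edge-colored graph with a perfect matching and outputs a perfect matching $M$ such that, for every fixed perfect matching $M^*$,
\[
\Pr\bigl[\,\|p(M)-p(M^*)\|\le\varepsilon n\,\bigr]\ge2^{-\poly(\ell/\varepsilon)} .
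\]
\end{theorem}

\section{\PFM{} without Loss in Size}\label{sec:fair}

A fair matching, or one of its groups, may be much smaller than $n$. An error of $\varepsilon n$ is then useless. We deal with this by stretching every color to the scale of $n$. Recall that $\nu_c$ is the largest size of a matching in $E_c$.

\begin{lemma}\label{lem:stretch}
Let $1\le m\le n/2$. In polynomial time one can construct a graph $G'$ with $\ell+1$ colors and at most $6\ell n$ vertices, and an integer $L_c\ge n/(4\min\{\nu_c,m\})$ for each color $c$ that occurs in $G$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every perfect matching $M'$ of $G'$ determines, in polynomial time, a matching $M$ of $G$ of size $m$, and $M'$ has exactly $L_c|M\cap E_c|$ edges of each such color $c$.
\item Every profile of a matching of size $m$ in $G$ is the profile of some $M$ obtained in this way.
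\end{enumerate}
\end{lemma}

\begin{proof}
For each color $c$ in turn, compute a maximal matching in $E_c$. If it has at least $2m$ edges, keep $2m$ of them and delete all other edges of color $c$. This preserves the profiles of matchings of size $m$. Indeed, if such a matching has $t$ edges of color $c$, its other edges touch at most $2(m-t)$ of the kept edges, so $t$ replacements are available. Let $X_c$ be the vertex set of what remains of the maximal matching. It covers all remaining edges of color $c$, and $|X_c|\le4\min\{\nu_c,m\}$. Put $L_c=\lceil n/|X_c|\rceil$.

For each color $c$ and each $v\in X_c$, attach a new path $v=a_0,a_1,\dots,a_{2L_c}$. Give its edges $a_{2i}a_{2i+1}$ the color $c$. Assign every remaining original edge of color $c$ to one of its endpoints $v\in X_c$, and replace this edge $vu$ by the edge $a_{2L_c}u$, using the path of $(v,c)$. Finally, add $n-2m$ dummy vertices, each adjacent to all of $V$. All edges other than the $a_{2i}a_{2i+1}$ get the color $\ell+1$. The resulting graph $G'$ has at most $2n+\sum_c2L_c|X_c|\le6\ell n$ vertices.

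A perfect matching of $G'$ uses each attached path in one of two ways. Either it matches $a_1,\dots,a_{2L_c}$ among themselves, or it takes the $L_c$ edges of color $c$, which cover $v$, and matches $a_{2L_c}$ to some $u\in V$. In the second case, put $vu$ into $M$. The dummy vertices cover $n-2m$ vertices of $V$, so $M$ is a matching of size $m$. Conversely, every matching of size $m$ among the remaining edges arises in this way.
\end{proof}

For every $m\ge1$ such that $G$ has a matching of size $m$, we run the algorithm of Theorem~\ref{thm:perfect} on $G'$ with accuracy $\varepsilon/(24\ell)$. A successful run has error at most $\varepsilon n/4$ in each color of $G'$. In $G$ this becomes an error of at most $\varepsilon n/(4L_c)\le\varepsilon\min\{\nu_c,m\}$ in color $c$. There are at most $(n+1)^\ell$ profiles. So after $2^{\poly(\ell/\varepsilon)}\log n$ independent runs for each $m$, with probability at least $1-1/n$ every profile has had a successful run. Adding the empty matching to the outputs gives the following theorem.

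\begin{theorem}\label{thm:list}
There is a randomized $2^{\poly(\ell/\varepsilon)}n^{O(1)}$-time algorithm that computes a list of matchings of $G$ such that the following holds with probability at least $1-1/n$. For every matching $M^*$ of $G$, the list contains a matching $M$ with $|M|=|M^*|$ and
\[
\bigl|\,|M\cap E_c|-|M^*\cap E_c|\,\bigr|\le\varepsilon\min\{\nu_c,|M^*|\}\qquad\text{for every color }c .
\]
\end{theorem}

For an additive error in the shares, we can also remove the dependence on $\ell$.

\begin{theorem}\label{thm:fair}
There is a randomized $2^{\poly(1/\varepsilon)}n^{O(1)}$-time algorithm for \PFM{} with any number of groups that has the following guarantee. On a feasible instance, with probability at least $2/3$ it returns a matching of size at least $\OPT$ in which every share lies in $[\alpha-\varepsilon,\beta+\varepsilon]$.
\end{theorem}

\begin{proof}
Let $M^*$ be an optimum solution. We build a list of matchings and return a largest member whose shares lie in $[\alpha-\varepsilon,\beta+\varepsilon]$. It suffices that the list contains such a matching of size $|M^*|$ with constant probability, as we can repeat the construction. If $\ell\le1/\varepsilon$, the list of Theorem~\ref{thm:list} does.

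Otherwise $\alpha\le1/\ell<\varepsilon$, so only the upper bounds matter. Assign the colors that occur in $G$ independently and uniformly to $q=\lceil8/\varepsilon^2\rceil$ buckets. Let $x_c\le\beta$ be the share of color $c$ in $M^*$. Let $Y$ be the sum of $x_cx_{c'}$ over ordered pairs of distinct colors in a common bucket. The expectation of $Y$ is at most $1/q$. A bucket with total share $T>\beta+\varepsilon/2$ contributes at least $T^2-\beta T>\varepsilon^2/4$ to $Y$. By Markov's inequality, with probability at least $1/2$ there is no such bucket.

Now apply Theorem~\ref{thm:list} with the buckets as colors and with accuracy $\varepsilon/2$. If it succeeds, the list contains a matching of size $|M^*|$ in which every bucket, and hence every color, has a share of at most $\beta+\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:mult}
\PFM{} has a randomized $(1,1+\varepsilon)$-approximation algorithm. Its running time is $2^{\poly(1/(\varepsilon\alpha))}n^{O(1)}$ if $\alpha>0$, and $2^{\poly(\ell/\varepsilon)}n^{O(1)}$ if $\alpha=0$.
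\end{corollary}

\begin{proof}
If $\alpha>0$, apply Theorem~\ref{thm:fair} with accuracy $\varepsilon\alpha/2$, and note that $1-\varepsilon/2\ge1/(1+\varepsilon)$. If $\alpha=0$, apply it with accuracy $\varepsilon/\ell$, which is at most $\varepsilon\beta$ on a feasible instance.
\end{proof}

\section{Hardness of Removing the Error}\label{sec:hard}

We show that the error in Theorem~\ref{thm:fair} cannot be removed in fixed-parameter time, and that it has an exponential price. The first claim is close to the hardness result of Lassota and Ligthart~\cite{LL}. We give a direct reduction because our constraints have a special form. The second claim follows from the reduction in \cite{BFIS}. Randomized ETH is the assumption of \cite{IP} for algorithms with bounded error.

\medskip\noindent\textbf{Unary Bin Packing}\\
INPUT: Positive integers $a_1,\dots,a_t$, $b$ and $B$, written in unary.\\
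QUESTION: Can items of sizes $a_1,\dots,a_t$ be distributed among $b$ bins of capacity $B$?

\begin{proposition}[\cite{JKMS}]\label{prop:bin}
Unary Bin Packing is W[1]-hard for the parameter $b$.
\end{proposition}

\begin{proposition}[{\cite[Section 6]{BFIS}}]\label{prop:eth}
Consider instances of \PFM{} on paths with $\alpha=\beta=1/\ell$. Under ETH, no $2^{o(\ell)}n^{O(1)}$-time algorithm decides whether such an instance has a balanced matching of size at least $\ell$.
\end{proposition}

Proposition~\ref{prop:eth} is proved by a deterministic reduction from satisfiability. So under randomized ETH it also applies to randomized algorithms.

\begin{theorem}\label{thm:hard}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Deciding whether $\OPT=n/2$ is W[1]-hard for the parameter $\ell$, even on planar bipartite graphs with $\beta=1/\ell$ and with $\alpha=0$ or $\alpha=1/\ell$. The guarantee of Theorem~\ref{thm:fair} cannot be achieved in time $f(\ell)(n/\varepsilon)^{O(1)}$, unless all problems in W[1] have randomized fixed-parameter algorithms.
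\item Under randomized ETH, the guarantee of Theorem~\ref{thm:fair} cannot be achieved in time $2^{o(1/\varepsilon)}n^{O(1)}$, even on paths.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We reduce from Unary Bin Packing and use Proposition~\ref{prop:bin}. We may assume that $\sum_ia_i\le bB$. Add unit items until equality holds. Then double $B$ and all sizes, so that every $a_i\ge2$. Let $\ell=b+1$.

For each item $i$, join two new vertices by $b$ internally disjoint paths with $2a_i-1$ edges each. On the $c$-th path, the $a_i$ odd-numbered edges get color $c$, and the other edges get color $\ell$. A perfect matching of this gadget takes the odd-numbered edges on exactly one path and the even-numbered edges on all others. So perfect matchings correspond to assignments of items to bins. The number of edges of color $c\le b$ is the load of bin $c$, and the number of edges of color $\ell$ is always $K=(b-1)\sum_i(a_i-1)$.

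Add $K$ isolated edges of each color $c\le b$ and $B$ isolated edges of color $\ell$. The graph is planar and bipartite, and a perfect matching has $\ell(K+B)$ edges. It is balanced exactly when every color occurs $K+B$ times, that is, when every load equals $B$. This proves the first statement. For the second, take $\varepsilon=1/n$. In a perfect matching with all shares at most $1/\ell+\varepsilon$, every color occurs at most $K+B+1/2$ times, so the matching is balanced.

(b) Take an instance from Proposition~\ref{prop:eth}, and let $\varepsilon=1/(2\ell)$. If the instance is feasible, the algorithm is likely to return a matching that contains every color. Conversely, from a matching that contains every color we obtain a balanced matching of size $\ell$ by keeping one edge of each color. So the algorithm would decide the instance in time $2^{o(\ell)}n^{O(1)}$.
\end{proof}

\section{Conclusions}

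We have shown that an arbitrarily small additive error in the shares is enough to match the optimum size of a proportionally fair matching, in randomized time that is a fixed polynomial in $n$. Three questions remain. First, our multiplicative guarantee becomes expensive when $\alpha$ is positive but tiny. Is there a $(1,1+\varepsilon)$-approximation in time $f(\ell,\varepsilon)n^{O(1)}$ for all $\alpha$? Second, can the algorithm be made deterministic within the same time? Third, there is a wide gap between the exponent $\poly(1/\varepsilon)$ of Theorem~\ref{thm:fair} and the lower bound of Theorem~\ref{thm:hard}. Narrowing it would be needed for any practical use.

\end{document}
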